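# Efficiency Bounds for Approximate Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate quantile factor models replace independence of the errors with a Hoeffding inequality whose constant $C_D$ measures dependence. The optimal rate in these models is known, but a rate cannot rank the estimators that share it. I determine the asymptotic minimax risk, including its constant, for every quantile, every fixed $C_D$ and any relative growth of the two panel dimensions. The score variance $\tau(1-\tau)$ is replaced by an explicit function that equals $C_D/2$ once $C_D\ge\max\{\tau,1-\tau\}$, so the relative cost of dependence is unbounded in the tails. One convolution-smoothed estimator attains the bound for all $C_D$. Neither existing estimator does: for large $C_D$, quantile factor analysis loses a constant factor, and so does its indicator-smoothed version. When the error density is known and log-concave, I obtain a second exact bound, attained by Huber's clipped likelihood score, although no observation is contaminated.

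## 1 Introduction

Quantile factor models describe the conditional quantiles of a large panel through a few latent factors. Chen, Dolado and Gonzalo (2021, henceforth CDG) estimate them by quantile factor analysis (QFA), which minimizes the check loss. For independent errors they obtain the rate $L_{NT}=\min\{\sqrt N,\sqrt T\}$. They also prove asymptotic normality for a version in which the indicator in the check function is smoothed.

Liu (2026) extends this theory to dependent errors. The approximate model of that paper requires sums of bounded functions of the errors to satisfy Hoeffding's inequality with a constant $C_D$, which equals $1/2$ under independence. QFA then converges at the rate $L_{NT}/\sqrt{C_D}$, and a design in which each error is repeated $2C_D$ times shows that no estimator is faster. The upper and lower bounds differ by an unspecified constant.

Which estimator, then, is efficient in the approximate model? Under independence, such questions are settled by Fisher information, and smoothing the check function has only higher-order effects. The approximate model has no likelihood. Its defining inequality involves the ranges of functions and does not mention their variances, so it is not evident that it has a tractable efficiency bound. The bound is needed both to choose a loss function and to compare the cost of dependence across quantiles.

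*Contribution.* This paper makes three contributions. Let $r$ be the number of factors, $f(0)$ the error density at the quantile $\tau$, and $\bar\tau=\max\{\tau,1-\tau\}$. First, I show that the minimax mean squared error per entry of the common component is asymptotic to
$$
\Big(\frac rN+\frac rT\Big)\frac{v(\tau,C_D)}{f(0)^2},\qquad
v(\tau,C_D)=\begin{cases}\bar\tau-\bar\tau^2/(2C_D), & 1/2\le C_D\le\bar\tau,\\[2pt] C_D/2, & C_D\ge\bar\tau .\end{cases}\tag{1}
$$
Convolution-smoothed QFA attains (1) without knowledge of $f$ or $C_D$ (Theorem 1).

Second, I find the quantity that replaces Fisher information when the marginal density is known. For normal marginals the efficient loss is Huber's. It moves from least squares to least absolute deviations as $C_D$ grows (Theorem 2).

Third, I show that smoothing matters at first order. For large $C_D$, the worst-case risk of QFA exceeds (1) by a factor of at least about $7/6$ in square panels and $7/3$ in very unbalanced ones. The indicator-smoothed estimator of CDG and Liu (2026) is inefficient for every $C_D>1/2$, already at the median of normal errors (Theorem 3).

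The results rest on two matching facts. A Hoeffding inequality that holds for all bounded functions implies a variance bound that is sharper than it appears to allow (Proposition 1). Small latent shocks, which imitate errors in the loadings and factors, attain that bound (Proposition 2). To connect these facts to estimation, I derive a linear representation from the concentration condition alone (Proposition 3).

Several ingredients come from earlier work. Indicator smoothing is due to Horowitz (1998). Convolution smoothing is due to Fernandes, Guerre and Horta (2021), and Chen and Feng (2026) apply it to factor models. Clipped scores are due to Huber (1964). The criterion "second moment plus a multiple of the squared supremum" is familiar from independent sampling in shrinking contamination neighborhoods (Jaeckel, 1971; Rieder, 1994). What is new here is that a restriction on dependence produces this criterion with the marginals held fixed. Portnoy (1977) and Zamar (1990) study robust location estimation under other models of dependence. My lower bound uses the van Trees method (Gill and Levit, 1995).

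Section 2 describes the model and the estimators. Section 3 states the results, Section 4 evaluates the bounds numerically, and Section 5 concludes. All proofs are in Appendix A.

## 2 The Model and the Estimators

### 2.1 Model

The $N\times T$ data matrix is
$$X=C_0+\varepsilon,\qquad C_0=\Lambda_0F_0',\qquad P(\varepsilon_j\le0)=\tau,$$
where $j=(i,t)$ indexes the cells. The loadings and factors are nonrandom, and $r$ is fixed and known.

As in Liu (2026), $\Theta^r$ consists of the pairs $(\Lambda,F)$ whose rows have norm at most $B$, with $F'F/T=I_r$ and with $\Lambda'\Lambda/N$ diagonal and nonincreasing. Let $\mathcal C=\{\Lambda F':(\Lambda,F)\in\Theta^r\}$. The true value lies in the subset $\mathcal C_0$ for which the rows have norm at most $B_0$ and $\Lambda'\Lambda/N\succeq\sigma_0I_r$. Here $\sqrt r<B_0<B$ and $0<\sigma_0<1$ are fixed, so the factors are strong and the truth is interior.

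I write $\|\cdot\|$ for the Frobenius norm and set
$$p=r(N+T),\qquad L=L_{NT}.$$
All limits are taken as $L\to\infty$, with no restriction on $N/T$.

### 2.2 Error classes and risk

The dependence condition is Assumption A3 of Liu (2026), with a fixed constant $C_D\ge1/2$.

**A3 (Weak dependence).** For all measurable $g_j$ with $\sup g_j-\inf g_j\le c_j$ and all $x>0$,
$$P\Big(\Big|\sum_j[g_j(\varepsilon_j)-\mathbb Eg_j(\varepsilon_j)]\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{C_D\sum_jc_j^2}\Big).$$

It is convenient to measure the excess over independence by
$$\beta=2C_D-1 .$$

Fix a positive Lipschitz density $f$ with $\tau$-quantile zero, and write $\mathbb E_f$ for integration against it. I assume that its location score $\ell=-f'/f$ satisfies $\mathbb E_f\ell^2<\infty$. For a fixed $M>0$, consider two classes of joint error laws.

- **Unknown density.** $\mathcal P_\tau$ contains the laws satisfying A3 whose marginal densities $f_j$ have $\tau$-quantile zero and $f_j(0)\ge f(0)$, with $f_j-f$ bounded by $M$ and $M$-Lipschitz.
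- **Known density.** $\mathcal P_f\subset\mathcal P_\tau$ contains those with $f_j=f$ for every $j$.

A small $M$ gives a neighborhood of $f$, and a large $M$ gives a global class. The limits below do not depend on $M$. The normalized worst-case and minimax risks are
$$\mathcal R(\widehat C,\mathcal P)=\sup_{C_0\in\mathcal C_0,\,P\in\mathcal P}\frac{\mathbb E\|\widehat C-C_0\|^2}{p},\qquad \mathcal R^*(\mathcal P)=\inf_{\widehat C}\mathcal R(\widehat C,\mathcal P),$$
where the infimum is over all estimators.

### 2.3 Estimators

For a bounded score $g$, let $\widehat C_g$ be a measurable global minimizer over $C\in\mathcal C$ of
$$\sum_j\int_0^{X_j-C_j}g(u)\,du .$$
QFA is $\widehat C_\psi$, where $\psi(u)=\tau-\mathbb I\{u\le0\}$. The convolution-smoothed version of a score $g_0$ is
$$g_0^h(u)=\frac1{2h}\int_{-h}^hg_0(u+y)\,dy,\qquad hL\to\infty,\quad h^2L\to0 .\tag{2}$$
One may take $h=L^{-3/4}$. The indicator-smoothed estimator instead uses the loss $u\,[\tau-\int_{u/h}^\infty\mathsf k]$, for a kernel $\mathsf k$ supported on $[-1,1]$.

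## 3 Efficiency under Weak Dependence

Section 3.1 determines how much variance A3 permits, and Section 3.2 converts that variance into estimation risk. Sections 3.3 and 3.4 give the two efficiency bounds. Section 3.5 compares the existing estimators with them.

### 3.1 What the concentration condition permits

For a score $g$, let $\Psi$ be the array with entries $\Psi_j=g(\varepsilon_j)-\mathbb Eg(\varepsilon_j)$.

**Proposition 1 (Variance bound).** *Suppose that A3 holds and that each $\varepsilon_j$ has a continuous distribution. Let $|g|\le b$, and let $\Pi$ be an orthogonal projection of rank $d$ on $\mathbb R^{N\times T}$. Then*
$$\frac1d\,\mathbb E\|\Pi\Psi\|^2\le\max_j\mathbb Eg(\varepsilon_j)^2+\beta b^2+2C_Db^2\omega_d,\tag{3}$$
*where $\omega_d$ is a universal sequence that tends to zero.*

Applying A3 only to $g$ would give the leading term $(1+\beta)b^2$. The improvement arises because A3 also covers rapidly oscillating functions with values $\pm b$ and local average $g$. Their oscillation uses up a part $b^2-\mathbb Eg^2$ of the permitted variance, whatever the dependence. Since $\Psi$ is unchanged when a constant is added to $g$, the bound can also be optimized over that constant.

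The next result constructs the laws that attain (3).

**Proposition 2 (Hidden shocks).** *Let $\beta>0$ and $\eta\in(0,1)$. For a bounded $\chi$ with $\mathbb E_f|\chi|>0$, set*
$$\phi=\chi-\mathbb E_f\chi,\qquad s^2=\frac{1-\eta}{(\mathbb E_f\chi)^2+(\mathbb E_f|\chi|)^2/\beta}.\tag{4}$$
*Let $w$ be a mean-zero random array with $\mathbb Ee^{\langle A,w\rangle}\le e^{s^2\|A\|^2/2}$ for all $A$, and let $\nu_j$ be nonrandom functions with $\mathbb E_f\nu_j=0$. Suppose that, for all $j$,*
$$|w_j|\,\|\phi\|_\infty+\|\nu_j\|_\infty\le\delta<1,\qquad(1+\delta)e^{2\sqrt\delta}\le1+\eta\beta .$$
*Given $w$, let the $\varepsilon_j$ be independent with densities $f(1+\nu_j+w_j\phi)$. Then $\varepsilon_j$ has marginal density $f(1+\nu_j)$, and A3 holds.*

With $\nu_j=0$, the shocks leave every marginal distribution exactly unchanged.

### 3.2 A linear representation

From now on, $\Pi$ is the projection onto the tangent space
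$$\mathcal T=\{A_1F_0'+\Lambda_0A_2':A_1\in\mathbb R^{N\times r},\ A_2\in\mathbb R^{T\times r}\},$$
which has dimension $p-r^2$. The following condition covers both kinds of smoothing.

**G (Smoothed score).** There are constants $K_1,\gamma>0$ and a sequence $h\to0$ with $hL\to\infty$ such that:

(a) $|g|\le K_1$, and $g$ is $K_1/h$-Lipschitz.

(b) $\sup_{j,x}|\mathbb Eg(\varepsilon_j-x)+\mu_j(x)|=o(1/L)$ for nondecreasing functions $\mu_j$ with $\mu_j(0)=0$. Each $\mu_j'$ is bounded by $K_1$ and $K_1$-Lipschitz, and $\gamma_j=\mu_j'(0)\ge\gamma$.

**Proposition 3 (Linear representation).** *Let $\Delta^*$ minimize $\frac12\sum_j\gamma_j\Delta_j^2-\langle\Psi,\Delta\rangle$ over $\mathcal T$. Along any sequence of $C_0\in\mathcal C_0$ and error laws for which A3 and G hold,*
$$\mathbb E\|\widehat C_g-C_0-\Delta^*\|^2=o(p).$$
*Consequently $\mathbb E\|\widehat C_g-C_0\|^2\le\gamma^{-2}\,\mathbb E\|\Pi\Psi\|^2+o(p)$, with equality if $\gamma_j=\gamma$ for all $j$.*

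The distribution theory of Liu (2026, Theorem 2) concerns individual loadings and factors. It requires mixing, finite-range cross-sectional dependence and $N\propto T$. Proposition 3 concerns the whole common component and needs none of these conditions.

### 3.3 The efficiency bound at a quantile

**Theorem 1 (Unknown density).** *For every $\tau\in(0,1)$ and $C_D\ge1/2$, with $v$ as in (1) and $h$ as in (2),*
$$\lim\mathcal R^*(\mathcal P_\tau)=\lim\mathcal R(\widehat C_{\psi^h},\mathcal P_\tau)=\frac{v(\tau,C_D)}{f(0)^2}.$$

At $C_D=1/2$ the numerator is $\tau(1-\tau)$. Hoeffding's inequality with its original constant therefore guarantees the same first-order risk as independence itself. For $C_D\ge\bar\tau$ the numerator no longer depends on the quantile. The estimator is the same in all cases, so adapting to an unknown $C_D$ costs nothing.

Repeating each error $2C_D$ times raises the score variance to at most $2C_D\tau(1-\tau)$. This is strictly less than $v(\tau,C_D)$ when $\tau\ne1/2$ and $C_D>1/2$, and the ratio diverges as $\tau$ approaches 0 or 1.

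The least favorable errors spread their dependence thinly instead. They are those of Proposition 2 with $w\in\mathcal T$, and bounded functions of any two distinct errors have covariance $O(L^{-2})$. The lower bound is also local: it uses only perturbations of order $1/L$ of an interior common component and of $f$.

### 3.4 The efficiency bound with a known density

Let $\ell_k=\max\{-k,\min\{\ell,k\}\}$. For $\beta>0$, define $k$ and $I_\beta(\ell)$ by
$$\mathbb E_f(|\ell|-k)_+=\beta k,\qquad I_\beta(\ell)=\mathbb E_f[\ell_k\ell]=\mathbb E_f\ell_k^2+\beta k^2 .\tag{5}$$
The first equation has a unique positive root by monotonicity. For $\beta=0$, let $I_0(\ell)=\mathbb E_f\ell^2$, the Fisher information.

**Theorem 2 (Known density).** *For every $C_D\ge1/2$, $\liminf\mathcal R^*(\mathcal P_f)\ge1/I_\beta(\ell)$. If $f$ is log-concave, then*
$$\lim\mathcal R^*(\mathcal P_f)=\frac1{I_\beta(\ell)},$$
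*and for $C_D>1/2$ the limit is attained by $\widehat C_{g_0^h}$ with $g_0=\ell_k-\mathbb E_f\ell_k$.*

The error law in the proof of the lower bound does not depend on the unknown parameter. The bound therefore holds even for a statistician who is told the entire joint law of the errors.

For normal $f$, the first equation in (5) is Huber's (1964) equation for a contamination fraction of $1-1/(2C_D)$. For any log-concave $f$, letting $C_D\to\infty$ in (5) gives
$$\beta I_\beta(\ell)\to\Big(\int|f'|\Big)^2=4\max f^2 .$$
The squared total variation of the density thus takes over the role of Fisher information. If the mode is at zero, the bounds of Theorems 1 and 2 become equivalent, and knowing the density loses its value.

### 3.5 Inefficiency of the existing estimators

**Theorem 3 (Smoothing matters at first order).**

*(a) For every $\kappa<7/3$ there is a $C^*<\infty$ with the following property. If $C_D\ge C^*$, there is a sequence of $C_0\in\mathcal C_0$ and laws in $\mathcal P_f$ under which, for all large $L$,*
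$$\frac{\mathbb E\|\widehat C_\psi-C_0\|^2}{p}\ge\kappa\,\frac{\max\{N,T\}}{N+T}\cdot\frac{v(\tau,C_D)}{f(0)^2},$$
*whereas $\mathbb E\|\widehat C_{\psi^h}-C_0\|^2/p\to\tau(1-\tau)/f(0)^2$.*

*(b) Let $\tau=1/2$ and let $f$ be standard normal. Let $\widetilde C$ be the indicator-smoothed estimator with a symmetric Lipschitz kernel $\mathsf k$ of order $m\ge2$, where $hL\to\infty$ and $h^mL\to0$. Then $b=\max_y|\int_0^y\mathsf k+y\,\mathsf k(y)|$ exceeds $1/2$, and*
$$\lim\mathcal R(\widetilde C,\mathcal P_f)=\frac{1/4+\beta b^2}{f(0)^2}.$$
*This exceeds $v(1/2,C_D)/f(0)^2$ whenever $C_D>1/2$.*

The law in part (a) is obtained by moving a fraction $O(1/L)$ of independent errors by $O(1/L)$ each. QFA responds to the fine structure of the errors at this scale. The convolution-smoothed estimator averages over it and keeps the risk it has under independence.

Part (b) has a different source. Smoothing the indicator makes the score overshoot near zero. The overshoot has a negligible effect on the second moment in (3), but it enters the supremum in full. For the eighth-order kernel proportional to $7-105y^2+462y^4-858y^6+715y^8-221y^{10}$, one finds $4b^2\approx2.46$, and the cost of dependence is multiplied by this number.

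Neither part conflicts with the distribution theory of Liu (2026), whose additional dependence conditions are not imposed here.

## 4 Numerical Illustration

Table 1 evaluates (1) and (5). For the standard normal density, $I_\beta(\ell)=2\Phi(k)-1$, and the bound of Theorem 1 at the median is $\pi C_D$.

**Table 1.** The efficiency bounds

| | $C_D=0.5$ | $0.625$ | $1$ | $2$ |
|---|---|---|---|---|
| *Panel A: $v(\tau,C_D)/\{\tau(1-\tau)\}$* | | | | |
| $\tau=0.50$ | 1.00 | 1.25 | 2.00 | 4.00 |
| $\tau=0.25$ | 1.00 | 1.60 | 2.67 | 5.33 |
| $\tau=0.10$ | 1.00 | 2.80 | 5.56 | 11.11 |
| $\tau=0.05$ | 1.00 | 4.80 | 10.53 | 21.05 |
| *Panel B: standard normal marginals* | | | | |
| Clipping level $k$ | $\infty$ | 0.86 | 0.44 | 0.20 |
| Minimax risk, density known | 1.00 | 1.64 | 2.96 | 6.20 |
| Minimax risk, density unknown | 1.57 | 1.96 | 3.14 | 6.28 |
| Ratio | 0.64 | 0.83 | 0.94 | 0.99 |

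*Notes:* Entries are limits computed from the formulas, not simulations.

The column $C_D=1$ is the constant for errors repeated in pairs. It doubles the minimax risk at the median and multiplies it by more than ten at $\tau=0.05$. At this level of dependence, the smoothed median estimator already has a minimax efficiency of at least 94 percent for errors known to be normal.

## 5 Conclusion

The approximate quantile factor model has an explicit efficiency theory. Dependence adds to the variance of a score a charge on its supremum. This charge determines the minimax risk, makes the relative cost of dependence largest in the tails, and separates estimators that are equivalent under independence. Convolution-smoothed QFA is minimax for every fixed dependence constant.

The results concern global minimizers and a known number of strong factors. The exact worst-case constant of unsmoothed QFA remains open, since Theorem 3(a) only bounds it from below for large $C_D$.

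## A Notation and Proofs

### A.1 Notation and standard bounds

$K$ denotes constants that do not depend on $N$, $T$, $C_0$ or the error law within the class considered. For an array, $\|\cdot\|_\infty$ is the largest absolute entry, and $\mathbb I_{\mathcal S}$ restricts it to the cells in $\mathcal S$. I use three standard results.

- *Hoeffding's lemma* (Hoeffding, 1963). If $Y$ takes values in an interval of length $c$, then $\log\mathbb Ee^{Y-\mathbb EY}\le c^2/8$.
- *Dudley's bound* (van der Vaart and Wellner, 1996, Corollary 2.2.5). Suppose that a continuous process vanishes at one point and satisfies $P(|Y_z-Y_{z'}|\ge x)\le2e^{-x^2/d(z,z')^2}$. Then $\sup_z|Y_z|$ has sub-Gaussian norm at most $K\int_0^{\mathrm{diam}}\sqrt{\log(1+\mathcal N(u))}\,du$, where $\mathcal N$ is the covering number for $d$.
- *Low-rank entropy* (Candès and Plan, 2011, Lemma 3.1, with a grid for the radius). For $u\le1$, the matrices of rank at most $2r$ and norm at most $R$ are covered by $\exp\{Kp\log(K/u)\}$ balls of radius $uR$.

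### A.2 Proof of Proposition 1

*A bound from the range.* Let $|G_j|\le b$, $Y=\Pi(G_j(\varepsilon_j)-\mathbb EG_j(\varepsilon_j))_j$ and $\sigma^2=2C_Db^2$. For a unit vector $A$ in the range of $\Pi$, A3 gives $P(|\langle Y,A\rangle|\ge x)\le2e^{-x^2/(2\sigma^2)}$. Hence $\mathbb E\langle Y,A\rangle^{2n}\le2\,n!\,(2\sigma^2)^n$.

The average of $\langle Y,A\rangle^{2n}$ over the unit sphere of that range is
$$\|Y\|^{2n}\frac{(2n-1)!!}{d(d+2)\cdots(d+2n-2)}.$$
Since $2^nn!/(2n-1)!!\le2n$, it follows that
$$\mathbb E\|Y\|^{2n}\le4n\,\sigma^{2n}(d+2n)^n.\tag{6}$$
Taking $n=\lceil\sqrt d\rceil$ gives $\mathbb E\|Y\|^2\le(1+\omega_d)\,2C_Db^2d$ with $\omega_d\to0$.

*Randomization.* For each $j$, partition $\mathbb R$ into $m$ intervals of probability $1/m$ under the law of $\varepsilon_j$. Let $U_{jl}$ be independent and uniform on $[-b,b]$, independently of the errors. For $u$ in the $l$th interval, put $G_j(u)=b$ if $g(u)>U_{jl}$ and $G_j(u)=-b$ otherwise. Let $\xi_j=G_j(\varepsilon_j)$.

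Given the errors, the $\xi_j$ are independent, with means $g(\varepsilon_j)$ and variances $b^2-g(\varepsilon_j)^2$. Therefore
$$\mathbb E\|\Pi(\xi-\mathbb E\xi)\|^2=\mathbb E\|\Pi\Psi\|^2+\sum_j\Pi_{jj}\{b^2-\mathbb Eg(\varepsilon_j)^2\}.$$

Given $U$, the first step applies to the $G_j$. Moreover, $\mathbb E[\xi_j\mid U]$ is a sum of $m$ independent terms bounded by $b/m$, so its variance is at most $b^2/m$. The left side is thus at most $(1+\omega_d)2C_Db^2d+NTb^2/m$. Let $m\to\infty$ and use $\sum_j\Pi_{jj}=d$. $\blacksquare$

### A.3 Proof of Proposition 2

The marginal densities follow from $\mathbb Ew=0$. After subtracting constants, the functions in A3 satisfy $|g_j|\le b_j=c_j/2$. Put $Y_j=g_j(\varepsilon_j)-\mathbb Eg_j(\varepsilon_j)$, so that $\mathbb E[Y_j\mid w]=w_j\mathbb E_f[g_j\phi]$.

If $b_j>\sqrt\delta$, Hoeffding's lemma gives
$$\log\mathbb E[e^{Y_j}\mid w]\le\delta b_j+b_j^2/2\le(1+2\sqrt\delta)b_j^2/2\le(1+\beta)b_j^2/2 .$$

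If $b_j\le\sqrt\delta$, apply $e^y\le1+y+e^{|y|}y^2/2$ to $Y_j-\mathbb E[Y_j\mid w]$. Since $\mathrm{Var}(Y_j\mid w)\le(1+\delta)\mathrm{Var}_f(g_j)$,
$$\log\mathbb E[e^{Y_j}\mid w]\le w_j\mathbb E_f[g_j\phi]+\tfrac12(1+\eta\beta)\mathrm{Var}_f(g_j).$$

Multiply over the cells and integrate over $w$. This adds $\frac12s^2(\mathbb E_f[g_j\phi])^2$ to the exponent for each cell of the second kind. Now
$$|\mathbb E_f[g_j\phi]|\le b_j\mathbb E_f|\chi|+|\mathbb E_fg_j|\,|\mathbb E_f\chi|,$$
so (4) and the Cauchy–Schwarz inequality give
$$s^2(\mathbb E_f[g_j\phi])^2\le(1-\eta)\{\beta b_j^2+(\mathbb E_fg_j)^2\}.$$
Each such cell therefore contributes at most
$$\tfrac12\{(1+\eta\beta)\mathbb E_fg_j^2+(1-\eta)\beta b_j^2\}\le(1+\beta)b_j^2/2 .$$
Hence $\log\mathbb E\exp(\sum_jY_j)\le C_D\sum_jc_j^2/4$. This holds for all real multiples of the $g_j$, and Chernoff's bound yields A3. $\blacksquare$

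### A.4 Proof of Proposition 3

The error $\widehat\Delta=\widehat C_g-C_0$ minimizes
$$Q(\Delta)=-\sum_j\int_0^{\Delta_j}g(\varepsilon_j-x)\,dx$$
over $\mathcal C-C_0$. The first lemma is the rate argument of CDG and Liu (2026), stated for moments.

**Lemma 1.** *Suppose that A3 holds, $|g|\le K_1$, $C_0\in\mathcal C$, and $\mathbb EQ(\Delta)\ge c_0\|\Delta\|^2-\sqrt p\,\|\Delta\|$ on $\mathcal C-C_0$ for some $c_0>0$. Then $\mathbb E\|\widehat\Delta\|^4\le Kp^2$, where $K$ depends only on $K_1$, $c_0$ and $C_D$.*

*Proof.* By A3, $Q-\mathbb EQ$ has sub-Gaussian increments in the Frobenius norm. By Section A.1, its supremum in absolute value over $\{\Delta\in\mathcal C-C_0:\|\Delta\|\le R\}$ has sub-Gaussian norm at most $KR\sqrt p$.

Take $R=2^m\sqrt p$ with $2^m\ge8/c_0$. If $R/2<\|\widehat\Delta\|\le R$, then $Q(\widehat\Delta)\le0$ forces this supremum to be at least $c_0R^2/8$. That event has probability at most $2\exp(-4^m/K)$. Summing over $m$ with weights $R^4$ proves the claim. $\square$

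Let $\Sigma=\Lambda_0'\Lambda_0/N$, $U=\Lambda_0\Sigma^{-1/2}/\sqrt N$ and $V=F_0/\sqrt T$. The matrices $U$ and $V$ have orthonormal columns, and their rows satisfy $\|U_i\|\le K/\sqrt N$ and $\|V_t\|\le K/\sqrt T$. For $z=(Z_1,Z_2)\in\mathbb R^{N\times r}\times\mathbb R^{T\times r}\cong\mathbb R^p$, define $Jz=Z_1V'+UZ_2'$ and
$$\Delta(z)=\Big(\Lambda_0+\frac{Z_1}{\sqrt T}\Big)\Big(F_0+\frac{Z_2\Sigma^{-1/2}}{\sqrt N}\Big)'-C_0=Jz+\frac{Z_1\Sigma^{-1/2}Z_2'}{\sqrt{NT}}.\tag{7}$$

**Lemma 2.** *Let $C_0\in\mathcal C_0$.*

*(a) Every $\Delta\in\mathcal T$ equals $Jz$ for some $z$ with $\|z\|=\|\Delta\|$.*

*(b) Every $C\in\mathcal C$ equals $C_0+\Delta(z)$ for some $z$ with $\|z\|\le K\|C-C_0\|$.*

*(c) Suppose that the rows of $(\Lambda,F)$ are uniformly within $o(1)$ of those of $(\Lambda_0,F_0)$. Then $\Lambda F'$ has a normalized factorization whose row norms and loading eigenvalues are within $o(1)$ of those of $(\Lambda_0,F_0)$. In particular, $\Lambda F'\in\mathcal C$ for large $L$.*

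*Proof.* (a) Take $z=(\Delta V,(I-VV')\Delta'U)$, and note that $\Pi\Delta=\Delta VV'+UU'\Delta(I-VV')$.

(b) Rotate the factors of $C=\Lambda F'$ so that $\widehat V=F/\sqrt T$ has $\widehat V'V$ symmetric and positive semidefinite. Since $1-\cos\vartheta\le\sin^2\vartheta$ for principal angles, and $C(I-\widehat V\widehat V')=0$,
$$\|\widehat V-V\|^2\le2\|V'(I-\widehat V\widehat V')\|^2\le\frac{2\|C-C_0\|^2}{\sigma_0NT}.$$
The claim follows from $Z_2=\sqrt{NT}(\widehat V-V)\Sigma^{1/2}$ and $Z_1=(C-C_0)\widehat V+C_0(\widehat V-V)$.

(c) Let $S=F'F/T=I+o(1)$. Replace $(\Lambda,F)$ by $(\Lambda S^{1/2}O,FS^{-1/2}O)$, where the orthogonal matrix $O$ diagonalizes the Gram matrix of the loadings. $\square$

*Step 1: localization.* Let $m_j(x)=\int_0^x\mu_j$. By G(b), $m_j(x)=\gamma_jx^2/2+O(|x|^3)$, and $m_j(x)\ge c_0x^2$ on $|x|\le2B^2$ for some $c_0>0$. Since $\sqrt{NT}/L\le\sqrt p$,
$$\mathbb EQ(\Delta)=\sum_jm_j(\Delta_j)+o(\sqrt p)\,\|\Delta\|.\tag{8}$$
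Lemma 1 therefore applies. The first-order condition for $\Delta^*$ gives $\|\Delta^*\|\le\|\Pi\Psi\|/\gamma$, with equality when all $\gamma_j=\gamma$. By (6), $\mathbb E\|\Delta^*\|^4=O(p^2)$.

Write $\widehat\Delta=\Delta(\widehat z)$ and $\Delta^*=Jz^*$ as in Lemma 2. For a large constant $D$, both $\widehat z$ and $z^*$ lie in $\mathcal B=\{\|z\|\le D\sqrt p\}$ with probability arbitrarily close to one. Fix $D$ and work on this event. All bounds below are uniform over $\mathcal B$. By (7), $\Delta(\cdot)$ is $K$-Lipschitz there, and $\|\Delta(z)-Jz\|=o(\sqrt p)$.

*Step 2: large rows.* Let $a=\sqrt{h/L}$, so that $aL\to\infty$ and $a/h\to0$. Call unit $i$ large if $\|Z_{1i}\|>a\sqrt T$, and period $t$ large if $\|Z_{2t}\|>a\sqrt N$. There are at most $\alpha N$ large units and $\alpha T$ large periods, where $\alpha=2rD^2/(aL)^2\to0$.

Write $z=z^\flat+z^\sharp$, where $z^\sharp$ retains the large rows. Let $\mathcal S=\mathcal S(z)$ be the set of cells whose unit or period is large. Outside $\mathcal S$ we have $\Delta(z)=\Delta(z^\flat)$, $Jz=Jz^\flat$ and $\Delta(z^\sharp)=0$. For a large unit, $\Delta(z^\flat)_{it}=(Jz^\flat)_{it}=U_i'Z_{2t}^\flat$, and large periods are symmetric. Hence
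$$\|\Delta(z^\flat)\|_\infty\le Ka,\qquad\|\Delta(z^\flat)\mathbb I_{\mathcal S}\|^2=\|(Jz^\flat)\mathbb I_{\mathcal S}\|^2\le K\alpha p.\tag{9}$$

Let $\mathcal B^\sharp$ consist of the points of $\mathcal B$ with at most $\alpha(N+T)$ nonzero rows. Counting supports and covering each coordinate ball gives, for $0<u\le D$,
$$\log\mathcal N(\mathcal B^\sharp,u\sqrt p)\le\alpha p\log\{K/(\alpha u)\}.\tag{10}$$

*Step 3: the stochastic terms.* Write $Q=\mathbb EQ-\langle\Psi,\cdot\rangle+R$. Then $R(\Delta)$ is the centered sum of the terms $\int_0^{\Delta_j}\{g(\varepsilon_j)-g(\varepsilon_j-x)\}\,dx$. I claim that
$$\sup_{\mathcal B}|\langle\Psi,\Delta(z)-Jz^\flat\rangle|=o_P(p),\qquad\sup_{\mathcal B}|R(\Delta(z))|=o_P(p).\tag{11}$$

By Section A.1, $\|\Psi\|_{\rm op}=O_P(\sqrt p)$. The matrix $\Delta(z)-Jz$ has rank at most $r$ and norm $o(\sqrt p)$, so its inner product with $\Psi$ is $o_P(p)$. Dudley's bound and (10) give $\sup|\langle\Psi,Jz^\sharp\rangle|=o_P(p)$. This proves the first claim.

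For the second, let $\varphi(x)=\int_0^x\min\{1,|y|/h\}\,dy$, applied entrywise to arrays. By G(a) and A3, $R(\Delta(z))$ has sub-Gaussian increments for a constant multiple of
$$d_\varphi(z,z')=\|\varphi(\Delta(z))-\varphi(\Delta(z'))\|\le K\|z-z'\|.$$
Use $|\varphi(x)|\le x^2/(2h)$ outside $\mathcal S$ and the Lipschitz property of $\varphi$ on $\mathcal S$. With (9), this gives
$$d_\varphi(z,z^\sharp)\le K(a/h)\sqrt p+\|(Jz^\flat)\mathbb I_{\mathcal S}\|+o(\sqrt p)=o(\sqrt p).$$
By (10), the log covering number of $(\mathcal B,d_\varphi)$ at radius $u\sqrt p$ is therefore $o(p)$ for each fixed $u>0$. It is also at most $p\log(1+K/u)$ for every $u$. By dominated convergence, Dudley's integral is $o(p)$, which proves (11).

*Step 4: comparison.* Let $q(z)=\frac12\sum_j\gamma_j(Jz)_j^2-\langle\Psi,Jz\rangle$. From (8), (9) and (11),
$$Q(\Delta(z^\flat))=q(z^\flat)+o_P(p),\qquad Q(\widehat\Delta)\ge q(\widehat z^{\,\flat})+c_0\|\widehat\Delta\,\mathbb I_{\mathcal S(\widehat z)}\|^2+o_P(p).$$
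By Lemma 2(c), every $\Delta(z^\flat)$ is feasible for large $L$, so $Q(\widehat\Delta)\le Q(\Delta(z^\flat))$.

The choice $z=\widehat z$ shows that $\|\widehat\Delta\,\mathbb I_{\mathcal S(\widehat z)}\|=o_P(\sqrt p)$. With (9), it follows that $\|\widehat\Delta-J\widehat z^{\,\flat}\|=o_P(\sqrt p)$.

The choice $z=z^*$ gives $q(\widehat z^{\,\flat})\le q(z^{*\flat})+o_P(p)$. In turn, $q(z^{*\flat})\le q(z^*)+o_P(p)$. Indeed, $Jz^{*\flat}$ agrees with $Jz^*$ outside $\mathcal S(z^*)$ and is negligible on it by (9), while $\langle\Psi,Jz^{*\sharp}\rangle=o_P(p)$. Since $z^*$ minimizes the quadratic $q$,
$$\tfrac\gamma2\|J\widehat z^{\,\flat}-\Delta^*\|^2\le q(\widehat z^{\,\flat})-q(z^*)=o_P(p).$$
Thus $\|\widehat\Delta-\Delta^*\|=o_P(\sqrt p)$. The fourth-moment bounds of Step 1 upgrade this to mean square, and the risk bound follows. $\blacksquare$

### A.5 Upper bounds in Theorems 1 and 2

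Let $g_0$ be bounded and nondecreasing with $\mathbb Eg_0(\varepsilon_j)=0$. Put $\mu_j(x)=-\mathbb Eg_0(\varepsilon_j-x)$. Then $\mu_j'(x)=\int f_j(u+x)\,dg_0(u)$ is bounded and Lipschitz, uniformly over $\mathcal P_\tau$. By the symmetry of (2),
$$\mathbb Eg_0^h(\varepsilon_j-x)=-\mu_j(x)+O(h^2).$$
Hence $g_0^h$ satisfies G whenever $\mu_j'(0)\ge\gamma>0$ for all $j$.

Also $\int|g_0^h-g_0|=O(h)$, and $\|g_0^h-c\|_\infty\le\|g_0-c\|_\infty$ for every constant $c$. Proposition 3, combined with Proposition 1 for $g_0^h-c$, gives
$$\frac{\mathbb E\|\widehat C_{g_0^h}-C_0\|^2}{p}\le\frac{\max_j\mathbb E\{g_0(\varepsilon_j)-c\}^2+\beta\|g_0-c\|_\infty^2}{\gamma^2}+o(1).\tag{12}$$
This holds along every sequence of parameters and laws, and hence uniformly.

*Theorem 1.* Take $g_0=\psi$ and $\gamma=f(0)$. For $b\in[1/2,\bar\tau]$, there is a $c$ with $|c|=\bar\tau-b$ and $\|\psi-c\|_\infty=b$. The numerator in (12) is then
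$$\tau(1-\tau)+(\bar\tau-b)^2+\beta b^2=\bar\tau-2\bar\tau b+2C_Db^2 .$$
At $b=\max\{1/2,\bar\tau/(2C_D)\}$ this equals $v(\tau,C_D)$.

*Theorem 2.* By log-concavity, $g_0=\ell_k-\mathbb E_f\ell_k$ is nondecreasing. Integration by parts gives $\gamma=\mathbb E_f[\ell_k\ell]$. With $c=-\mathbb E_f\ell_k$, (5) shows that the ratio in (12) is $1/I_\beta(\ell)$. If $\beta=0$, use a fixed $k$ and then let $k\to\infty$. $\blacksquare$

### A.6 Lower bounds in Theorems 1 and 2

*Base point.* Split the units into $r$ groups of nearly equal size, and do the same with the periods. Let the columns of $\Lambda_*$ and $F_*$ be the group indicators, scaled so that $\Lambda_*'\Lambda_*/N=F_*'F_*/T=I_r$. Then $C_*=\Lambda_*F_*'$ satisfies the inequalities defining $\mathcal C_0$ with a fixed margin for large $L$. This subsection uses no other property of $C_*$.

Define $U,V,J,\Pi$ and $\Delta(\cdot)$ at $C_*$, and put
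$$\widetilde Jz=Z_1V'+UZ_2'(I-VV').$$
Then $\widetilde J\widetilde J^*=\Pi$. The bounds on the rows of $U$ and $V$ give $\|\widetilde Jz\|_\infty\le K\|z\|_\infty/L$. Let $A_n=\widetilde Je_n$, where $e_1,\dots,e_p$ are the coordinate vectors. Uniformly in $n$, and for bounded $\|z\|_\infty$,
$$\|A_n\|\to1,\qquad\Big\|\frac{\partial\Delta(z)}{\partial z_n}-A_n\Big\|=O(1/L),\qquad\|\Delta(z)\|_\infty=O(1/L).\tag{13}$$
Moreover, $\sum_n\langle Y,A_n\rangle^2=\|\Pi Y\|^2\le\|Y\|^2$ for every array $Y$.

*Prior.* Fix $\eta\in(0,1)$, and let $\varpi$ be the density proportional to $e^{-x^2/2}(1-x^2/R^2)_+^2$. For large $R$, its Fisher information is at most $1+\eta$ and its variance is at least $1-\eta$. The weight $(1-x^2/R^2)_+^2$ decreases in $|x|$, whereas $\cosh(\lambda x)$ increases. Chebyshev's association inequality therefore gives $\int e^{\lambda x}\varpi(x)\,dx\le e^{\lambda^2/2}$.

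Let $z,\xi\in\mathbb R^p$ be such that all coordinates of $\eta z$ and $\xi$ are independent with density $\varpi$. The true common component is $C(z)=C_*+\Delta(z)$. By Lemma 2(c), it lies in $\mathcal C_0$ for large $L$.

*Errors.* Suppose first that $\beta>0$. Fix continuously differentiable, compactly supported functions $\chi\ne0$ and $\nu$. Require that $\nu$ vanish near zero and have zero $f$-integral on each half-line. With $\phi$ and $s$ as in (4), let $w=s\widetilde J\xi$. Given $(z,\xi)$, draw the errors independently with densities $f\kappa_j$, where
$$\kappa_j=1+\Delta_j(z)\nu+w_j\phi=1+O(1/L).$$
Since $\widetilde J\widetilde J^*=\Pi$, Proposition 2 applies for each $z$ when $L$ is large. The error law given $z$ thus belongs to $\mathcal P_\tau$. If $\nu=0$, it belongs to $\mathcal P_f$ and does not depend on $z$.

*Information.* Let $S_n$ be the derivative of the log joint density of $(z,\xi,X)$ in the direction
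$$\partial_n=\frac{\partial}{\partial z_n}-\frac1s\frac{\partial}{\partial\xi_n}.$$
This direction moves the common component and offsets the movement with the hidden shock, since $\partial_nw=-A_n$. The prior part of $S_n$ has second moment at most $(1+\eta)(\eta^2+s^{-2})$. The likelihood part is
$$\sum_j\Big[(\partial_nC_j)\Big(\ell+\frac{\nu-\Delta_j\nu'-w_j\phi'}{\kappa_j}\Big)-A_{nj}\frac{\phi}{\kappa_j}\Big](\varepsilon_j).$$
Its summands are independent and centered given $(z,\xi)$, so it is orthogonal to the prior part. By (13), its second moment tends, uniformly in $n$, to
$$\mathbb E_f(\ell+\nu-\phi)^2=\mathbb E_f(\ell+\nu-\chi)^2-(\mathbb E_f\chi)^2 .$$
The equality uses $\mathbb E_f(\ell+\nu)=0$.

*The van Trees step.* Truncating the entries of an estimator to $[-B^2,B^2]$ does not increase its loss, so assume that $\widehat C$ is bounded. The prior vanishes on the boundary of its support. Integration by parts therefore gives
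$$\mathbb E[\langle\widehat C-C(z),A_n\rangle S_n]=\mathbb E\langle\partial_nC(z),A_n\rangle=1+o(1).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|\widehat C-C(z)\|^2\ge\sum_{n=1}^p\mathbb E\langle\widehat C-C(z),A_n\rangle^2\ge\sum_{n=1}^p\frac{1+o(1)}{\mathbb ES_n^2}.$$
The left side is an average of risks over $z$, so it is at most the worst-case risk. Let $L\to\infty$ and then $\eta\to0$. By (4), the terms $(\mathbb E_f\chi)^2$ cancel, leaving
$$\liminf\mathcal R^*\ge\Big\{\mathbb E_f(\ell+\nu-\chi)^2+\frac{(\mathbb E_f|\chi|)^2}{\beta}\Big\}^{-1}.\tag{14}$$
If $\beta=0$, omit $\xi$ and use independent errors. The same argument gives (14) with $\chi=0$ and without the last term.

*Theorem 2.* Take $\nu=0$, and for $\beta>0$ let $\chi\to\ell-\ell_k$ in $L^2(f)$. By (5), the expression in braces tends to $I_\beta(\ell)$.

*Theorem 1.* Let $\ell^*=f(0)\psi/\{\tau(1-\tau)\}$. Both $\ell$ and $\ell^*$ have $f$-integrals $-f(0)$ and $f(0)$ on the negative and positive half-lines. Hence $\ell^*-\ell$ is an $L^2(f)$ limit of admissible functions $\nu$. Choosing $\chi$ as before, with $\ell^*$ in place of $\ell$, gives the lower bound $1/I_\beta(\ell^*)$.

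Now $|\ell^*|$ equals $f(0)/\bar\tau$ with probability $\bar\tau$, and $f(0)/(1-\bar\tau)$ otherwise. There are three cases.

- If $C_D\ge\bar\tau$, the root in (5) is $k=f(0)/C_D$, and $I_\beta(\ell^*)=2f(0)k$.
- If $1/2<C_D<\bar\tau$, the root is $k=f(0)/(2C_D-\bar\tau)$, and $I_\beta(\ell^*)=f(0)^2/\bar\tau+f(0)k$.
- If $C_D=1/2$, then $I_0(\ell^*)=f(0)^2/\{\tau(1-\tau)\}$.

In each case $I_\beta(\ell^*)=f(0)^2/v(\tau,C_D)$. $\blacksquare$

### A.7 Proof of Theorem 3

*Part (a): construction.* Suppose that $N\le T$; otherwise exchange the roles of units and periods. Take $C_0=C_*$ from Section A.6, whose groups of units have size at most $m=\lceil N/r\rceil$. Fix $\eta\in(0,1/2)$ with $7/3-3\eta>\kappa$, and set
$$\epsilon=\tfrac12\sqrt{\beta/m},\qquad\mathcal A=\{u:(1-\eta)\epsilon\le|u|\le(2-\eta)\epsilon\}.$$
The set $\mathcal A$ has length $2\epsilon$.

Let $Y_j$ be independent and uniform on $(-\tau,1-\tau)$. For each group and period, draw one further independent variable uniformly from $\mathcal A$, and denote it by $W_j$ for every cell $j$ of that group and period. Put $Y_j'=W_j$ if $Y_j\in\mathcal A$, and $Y_j'=Y_j$ otherwise. With $H$ the distribution function of $f$, define
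$$\varepsilon_j=H^{-1}(\tau+Y_j'),\qquad q_j=H^{-1}(\tau+W_j).$$
Each $Y_j'$ is uniform, so each $\varepsilon_j$ has density $f$.

Given $W$, the errors are independent, and $\mathbb E[g_j(\varepsilon_j)\mid W]$ equals a constant plus $2\epsilon g_j(q_j)$. Apply Hoeffding's lemma first given $W$ and then to the independent draws from $\mathcal A$. The log moment generating function of the sum in A3 is at most
$$\frac18\sum_jc_j^2+\frac18\sum_{\text{groups, periods}}\Big(2\epsilon\sum_{j\text{ in the group and period}}c_j\Big)^2\le\frac{1+4\epsilon^2m}8\sum_jc_j^2=\frac{C_D}4\sum_jc_j^2 .$$
The law therefore belongs to $\mathcal P_f$.

*Part (a): the risk of QFA.* For $u\in(-\tau,1-\tau)$, let
$$\Gamma_j(u)=P(Y_j'\le u\mid W)-\tau=u-|\mathcal A\cap(-\infty,u]|+2\epsilon\,\mathbb I\{W_j\le u\}.$$
The pair $(\Gamma_j(W_j-),\Gamma_j(W_j))$ equals $(-\eta\epsilon,(2-\eta)\epsilon)$ if $W_j>0$, and $(-(2-\eta)\epsilon,\eta\epsilon)$ if $W_j<0$. Also $|\Gamma_j(u)-(u-W_j)|\le4\epsilon$. By monotonicity, for $u\ne W_j$,
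$$\mathrm{sgn}(u-W_j)\,\Gamma_j(u)\ge\max\{\eta\epsilon,|u-W_j|-4\epsilon\}\ge\frac\eta5|u-W_j|.$$
Since $f$ is bounded below on compact sets,
$$\int_0^x\{P(\varepsilon_j\le q_j+y\mid W)-\tau\}\,dy\ge c_\eta x^2\qquad(|x|\le2B^2)$$
for large $L$, where $c_\eta>0$ does not depend on $C_D$.

The array $q$ is constant within each group and period, so it can be absorbed into the factors. By Lemma 2(c), $C_0+q\in\mathcal C$. Apply Lemma 1 conditionally on $W$, with true value $C_0+q$ and independent errors $\varepsilon-q$. This gives $\mathbb E\|\widehat C_\psi-C_0-q\|^2\le K_\eta p$, where $K_\eta$ does not depend on $C_D$.

On the other hand, $\mathbb EW_j^2=(7/3-3\eta+\eta^2)\epsilon^2$ and $q_j=(1+o(1))W_j/f(0)$. Since $p\le2rT$, the triangle inequality gives, for large $L$,
$$\Big(\frac{\mathbb E\|\widehat C_\psi-C_0\|^2}{rT}\Big)^{1/2}\ge\Big(\frac{(7/3-3\eta)\beta}{4f(0)^2}\Big)^{1/2}-(2K_\eta)^{1/2}.$$
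For $C_D\ge1$ we have $v=\beta/4+1/4$. The square of the right side therefore exceeds $\kappa v/f(0)^2$ when $C_D$ is large enough, which proves the first claim.

*Part (a): the risk after smoothing.* Take $g=\psi^h$. Given $W$, the $\Psi_j$ are independent, with variances $\tau(1-\tau)+o(1)$ and means
$$2\epsilon\{g(q_j)-\mathbb Eg(q_j)\}=O(\epsilon^2/h).$$
Since $NT\epsilon^2=O(p)$ and $\epsilon/h\to0$, it follows that $\mathbb E\|\Pi\Psi\|^2=p\,\tau(1-\tau)+o(p)$. The equality case of Proposition 3 proves the second claim.

*Part (b).* The score is $g(u)=G(u/h)$, where $G(y)=\int_0^y\mathsf k+y\,\mathsf k(y)$. The function $G$ is odd and Lipschitz, and it equals $1/2$ for $y\ge1$. It is the derivative of $y\int_0^y\mathsf k$, so $\int_0^1G=1/2$. Because $G(0)=0$, this forces $b>1/2$.

A Taylor expansion gives, uniformly in $x$,
$$\mathbb E_fg(\varepsilon-x)=\frac12-\int\mathsf k(y)H(x+hy)\,dy+h\int y\,\mathsf k(y)f(x+hy)\,dy=\frac12-H(x)+O(h^m).$$
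Condition G thus holds with $\gamma_j=f(0)$. Since $\mathbb E_fg^2=1/4+O(h)$, Propositions 1 and 3 give the upper bound. If $\beta=0$, independent errors attain it.

For $\beta>0$, fix a small $\eta$ and a bounded interval $I$, not containing zero, on which $G\ge b-\eta$. Let $\chi=\mathbb I_{hI}-\mathbb I_{-hI}$. Then
$$\mathbb E_f\chi=0,\qquad\mathbb E_f|\chi|\asymp h,\qquad\mathbb E_f[g\chi]\ge(b-\eta)\,\mathbb E_f|\chi| .$$
Take $C_0=C_*$, $\nu_j=0$ and $w=s\widetilde J\xi$ as in Section A.6. Since $\|w\|_\infty=O(1/(hL))\to0$, Proposition 2 yields a law in $\mathcal P_f$.

Given $w$, the $\Psi_j$ are independent, with means $w_j\mathbb E_f[g\chi]$ and variances $1/4+o(1)$. The covariance of $w$ is at least $(1-\eta)s^2\Pi$. Hence
$$\mathbb E\|\Pi\Psi\|^2\ge p\,\{1/4+(1-\eta)^2\beta(b-\eta)^2+o(1)\}.$$
Apply the equality case of Proposition 3 and let $\eta\to0$. The final comparison follows from $v(1/2,C_D)=1/4+\beta/4$. $\blacksquare$
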